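\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}

\title{One Split Edge Suffices: The Price of EF1 for\\ Homogeneous Agents with Matching-Induced Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide the vertices of an edge-weighted graph among $n$ agents who value a bundle by the heaviest matching inside it. Chen, Li, Li and Zhang conjectured that, for homogeneous agents, envy-freeness up to one item (EF1) is always compatible with maximum social welfare. They proved a welfare guarantee that tends to $2/3$ as $n$ grows.

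We show that the conjecture is false for every $n\ge2$, and that it fails by only one edge. For any number of homogeneous agents and any graph, some EF1 allocation splits at most one edge of a maximum-weight matching and retains a $2n/(2n+1)$ fraction of the optimal welfare. Together with our counterexample, this shows that the price of EF1 for homogeneous agents is $1+\Theta(1/n)$. For such agents we also obtain, in polynomial time, an $n/(n+10)$ fraction on general graphs and the full optimum on bipartite graphs. For heterogeneous agents, we improve the guarantee from $1/(4n^2)$ to $1/(2n-1)$, which is optimal up to a factor of two.
\end{abstract}

\section{Introduction}

Many tasks are carried out in pairs. When students are divided among advisors, or drivers among depots, a group is worth as much as the best pairing of its members. Chen, Li, Li and Zhang \cite{CLLZ} modeled this as a fair division problem. The items are the vertices of an edge-weighted graph, and the utility of a bundle is the largest weight of a matching within it. An allocation that is \emph{envy-free up to one item} (EF1) always exists \cite{Lipton,Budish}, but it may separate every useful pair. How many pairs must be separated for the sake of fairness? How much social welfare does this cost?

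These questions are already difficult when the agents are \emph{homogeneous}, that is, when they agree on the edge weights. The welfare is then maximized by distributing the edges of a maximum matching as whole pairs, and it is easy to do this so that envy vanishes after one \emph{pair} is removed. EF1, however, removes one \emph{vertex}. The partner of that vertex stays in the bundle and can be rematched, so the envy may persist.

The algorithm of \cite{CLLZ} resolves this by splitting one edge in each bundle that is envied by more than one item. It splits up to $n-1$ edges and retains a fraction
\[
\frac23+\frac{2}{9n-3}=\frac{2n}{3n-1}
\]
of the optimum. Its authors conjectured that no loss is necessary \cite[Section 4.4]{CLLZ}. We settle this conjecture. In the worst case, the number of edges that must be split is exactly one, for every $n\ge 2$.

\subsection{A Summary of Results}

We first consider homogeneous agents. A graph on ten vertices refutes the conjecture for two agents. Extending it shows that the price of EF1 is at least $1+1/(20n-16)$ for every $n\ge2$ (Theorem~\ref{thm:lower}).

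Our main result is that some EF1 allocation always splits at most one edge of a maximum matching and retains a $2n/(2n+1)$ fraction of the optimal welfare (Theorem~\ref{thm:main}). Hence
\[
1+\frac1{20n-16}\;\le\;\text{price of EF1 for $n$ homogeneous agents}\;\le\;1+\frac1{2n}.
\]
The proof rests on a structural property of maximum matchings. Apart from one edge, at least half of the weight of the matching lies in a submatching whose utility does not increase when a suitable outside vertex is added (Lemma~\ref{lem:center}). We use this to rebalance two bundles so that only one of them can violate EF1. The difficulty thus stays in a single bundle, however many agents there are.

For integer weights, this argument gives a pseudo-polynomial algorithm. We also give a polynomial-time algorithm with guarantee $n/(n+10)$, whose loss has the optimal order (Theorem~\ref{thm:poly}). On bipartite graphs the conjecture is true (Theorem~\ref{thm:bip}).

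We then turn to heterogeneous agents, for whom \cite{CLLZ} left a gap between $1/(4n^2)$ and $1/n$. A short refinement of their algorithm guarantees $1/(2n-1)$, so the price of EF1 is $\Theta(n)$ (Theorem~\ref{thm:het}).

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Setting & Chen et al.\ \cite{CLLZ} & This paper\\
\midrule
Homogeneous, existence & $2n/(3n-1)$ & $2n/(2n+1)$\\
Homogeneous, impossibility & none & at most $1-1/(20n-15)$\\
Homogeneous, polynomial time & $2n/(3n-1)$ & $n/(n+10)$, better for $n\ge22$\\
Homogeneous, bipartite graphs & $2n/(3n-1)$ & $1$\\
Heterogeneous, general $n$ & $1/(4n^2)$ & $1/(2n-1)$\\
\bottomrule
\end{tabular}
\caption{Fractions of the optimal social welfare guaranteed by EF1 allocations, for $n\ge 2$.}
\end{table}

\subsection{Related Works}

\emph{Graphical Resources.}
The model is due to Chen et al.\ \cite{CLLZ}. Their work also has a conference version \cite{CDLLLZ}; the bounds we quote are those of \cite{CLLZ}. Hosseini, Pathak and Zhou \cite{HPZ} study a similar question when a bundle is valued by its cut. In that model, EF1 and maximum welfare are compatible on forests, but not on general graphs when $n\ge3$.

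\emph{Fairness and Efficiency.}
EF1 is compatible with Pareto optimality for additive utilities \cite{CKMPSW} and with maximum welfare for matroid rank functions \cite{BCIZ}. For submodular utilities it can conflict with Pareto optimality \cite{MS}. The price of EF1 was studied by Bei et al.\ \cite{BLMS}. Without normalization, it is $O(n)$ for subadditive utilities \cite{BBS} and exactly $n$ for additive ones \cite{BLLST}. These upper bounds do not apply here, because the endpoints of an edge are complements.

\emph{Techniques.}
We use the dual description of maximum matchings due to Edmonds \cite{Edmonds}. The complementation step in Lemma~\ref{lem:center} amounts to rooting the tree representation of a cross-free family \cite{EG} at a centroid. Our local search measures progress by the least value of a bundle and the number of bundles attaining it. Such leximin-type potentials are standard for identical utilities; see, e.g., \cite{PR,HPZ}.

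\section{Preliminaries}

Let $G=(V,E)$ be a graph and $N=\{1,\dots,n\}$ a set of agents. Agent $i$ has edge weights $w_i:E\to\mathbb R_{\ge0}$. Her utility $u_i(X)$ for $X\subseteq V$ is the largest $w_i$-weight of a matching in $G[X]$. Utilities are monotone and superadditive: $u_i(X\cup Y)\ge u_i(X)+u_i(Y)$ for disjoint $X$ and $Y$. By a \emph{maximum matching} we mean a matching of maximum weight with no edge of weight zero. We write $S+e$ and $S-e$ for adding and deleting an element, and $V(S)$ for the set of endpoints of an edge set $S$.

An allocation $\bX=(X_1,\dots,X_n)$ partitions $V$ into possibly empty bundles. A partial allocation partitions a subset of $V$. An allocation \emph{splits} an edge if it puts the endpoints in different bundles. Its social welfare is $\sw(\bX)=\sum_i u_i(X_i)$, and $\sw^*$ denotes the largest welfare of any allocation.

\begin{definition}[EF1]
A (partial) allocation is EF1 if, for all $i,j\in N$ with $X_j\neq\emptyset$, some $v\in X_j$ satisfies $u_i(X_i)\ge u_i(X_j-v)$.
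\end{definition}

The \emph{price of EF1} for a class of instances is the supremum, over instances with $\sw^*>0$, of the ratio between $\sw^*$ and the largest welfare of an EF1 allocation.

For monotone utilities, envy-cycle elimination \cite{Lipton} extends any partial EF1 allocation to a complete one. It only permutes bundles and adds vertices to them, it lowers no agent's utility, and in our setting it takes polynomial time. We call this step \emph{completing} the allocation.

\paragraph{Homogeneous Agents.}
When all agents have the same weights, we write $w$ and $u$ and fix a maximum matching $M$. Then $\sw^*=w(M)$. Moreover,
\begin{equation}\label{eq:add}
u(V(S))=w(S)\qquad\text{for every }S\subseteq M,
\end{equation}
since a heavier matching on $V(S)$ would improve $M$. For $S\subseteq M$, define
\[
f(S)=\min_{v\in V(S)}u(V(S)-v),\qquad f(\emptyset)=0.
\]
Clearly $f(S)\le w(S)$. We call $S$ \emph{$T$-safe} if $f(S)\le T$.

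\begin{observation}\label{ob:safe}
Let $S_1,\dots,S_n\subseteq M$ be disjoint and let $T=\min_i w(S_i)$. Then $(V(S_1),\dots,V(S_n))$ is EF1 if and only if every $S_i$ is $T$-safe.
\end{observation}

A family of sets is \emph{laminar} if any two members are nested or disjoint. We need the following classical theorem; see also \cite[Chapters 25 and 26]{Schrijver}.

\begin{theorem}[Edmonds \cite{Edmonds}]\label{thm:dual}
Let $S$ be a maximum matching of a graph with vertex set $W$. In polynomial time one can find numbers $y_v\ge0$ for $v\in W$, a laminar family $\cL$ of odd subsets of $W$, and numbers $z_B>0$ for $B\in\cL$, such that every edge $ab$ satisfies
\begin{equation}\label{eq:dual}
w(ab)\le y_a+y_b+\sum_{B\in\cL:\ a,b\in B}z_B,
\end{equation}
equality holds for the edges of $S$, and each $B\in\cL$ contains exactly $(|B|-1)/2$ edges of $S$. If the graph is bipartite, one can take $\cL=\emptyset$.
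\end{theorem}

By \eqref{eq:add}, the theorem applies to any $S\subseteq M$ in the graph $G[V(S)]$. There $S$ is a perfect matching, so exactly one edge of $S$ \emph{leaves} each $B\in\cL$, meaning that it has exactly one endpoint in $B$.

\section{EF1 Allocations for Homogeneous Agents}

\subsection{An Impossibility Result}

\begin{theorem}\label{thm:lower}
For every $n\ge2$, there is an instance with $n$ homogeneous agents in which no EF1 allocation has welfare $\sw^*$. Moreover, the price of EF1 for $n$ homogeneous agents is at least $1+1/(20n-16)$.
\end{theorem}

\begin{proof}
Fix $0<\epsilon<1/3$. The graph $H$ has vertices $a,b$ and $p_j,q_j$ for $j=1,\dots,4$. It contains the perfect matching $M_0=\{ab,p_1q_1,\dots,p_4q_4\}$, where
\[
w(ab)=5-\epsilon,\qquad w(p_jq_j)=5.
\]
Its remaining edges, called cross edges, have weights
\[
w(ap_j)=8-j+\epsilon,\qquad w(bq_j)=1+j,\qquad
w(aq_j)=6-j,\qquad w(bp_j)=3+j+\epsilon.
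\]

\begin{claim}\label{cl:unique}
Every matching of $H$ other than $M_0$ has weight at most $24+2\epsilon=w(M_0)-(1-3\epsilon)$.
\end{claim}
\begin{proof}
A proper subset of $M_0$ weighs at most $20$. A matching that uses cross edges uses at most two of them and omits $ab$. With one cross edge, it weighs at most $(7+\epsilon)+15$. With two that meet the same edge $p_jq_j$, it weighs at most $(9+\epsilon)+15$. With two that meet different such edges, it weighs at most $2(7+\epsilon)+10$.
\end{proof}

\begin{claim}\label{cl:triple}
For $i<j$, we have $f(\{ab,p_iq_i,p_jq_j\})>10$.
\end{claim}
\begin{proof}
The matchings $\{ap_i,bq_j\}$ and $\{aq_i,bp_j\}$ both weigh $9+(j-i)+\epsilon>10$. Each of $p_i,q_i,p_j,q_j$ is missed by one of them. The matching $\{ap_i,p_jq_j\}$ misses $b$ and weighs $13-i+\epsilon>10$. The matching $\{bp_j,p_iq_i\}$ misses $a$ and weighs $8+j+\epsilon>10$.
\end{proof}

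To obtain $G$, add $n-2$ disjoint \emph{heavy} edges of weight $20+2\epsilon$ on new vertices. Join each new vertex to each vertex of $H$ by an edge of weight $10+\epsilon$. Let $M$ consist of $M_0$ and the heavy edges.

The weight of a matching $K$ of $G$ is $w(K\cap E(H))$ plus $10+\epsilon$ for each new vertex that $K$ covers. If $K\cap E(H)=M_0$, then $K\subseteq M$. By Claim~\ref{cl:unique}, every matching $K\ne M$ therefore weighs at most $w(M)-(1-3\epsilon)$. Thus $\sw^*=w(M)$, and an allocation that splits an edge of $M$ loses at least $1-3\epsilon$.

Suppose that an EF1 allocation splits no edge of $M$. As $M$ is perfect, the allocation corresponds to a partition of $M$. At least two parts have no heavy edge, and one of these has at most two edges. So the least utility $T$ is at most $10$.

A part with a heavy edge and a second edge has $f>10$. Indeed, after deleting any vertex, either a heavy edge remains or a new vertex can be matched to a vertex of $H$. By Observation~\ref{ob:safe}, each heavy edge is therefore a part on its own, and the other two agents share $M_0$. Let $S$ be the one of their two parts that has more edges.
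\begin{itemize}
\item If $|S|\ge4$, then $f(S)\ge15-\epsilon>T$.
\item If $|S|=3$ and $ab\in S$, then $f(S)>T$ by Claim~\ref{cl:triple}.
\item If $|S|=3$ and $ab\notin S$, then $f(S)\ge10$, while $T\le w(M_0\setminus S)=10-\epsilon$.
\end{itemize}
Each case contradicts EF1. Hence every EF1 allocation loses at least $1-3\epsilon$. As $\epsilon\to0$, we have $\sw^*\to20n-15$, which gives the stated bound.
\end{proof}

\subsection{Splitting at Most One Edge}

\begin{theorem}\label{thm:main}
For every instance with $n$ homogeneous agents and every maximum matching $M$, Algorithm~\ref{alg:one} returns an EF1 allocation $\bX$ that splits at most one edge of $M$ and satisfies
\[
\sw(\bX)\ge\frac{2n}{2n+1}\cdot\sw^*.
\]
For integer weights, the algorithm runs in pseudo-polynomial time.
\end{theorem}

The algorithm maintains a partition of $M$ in which at most one part is unsafe. While that part is much heavier than a lightest part, it merges the two and divides them again. Both new parts must exceed the old minimum, and one of them must be safe. When the process stops, removing one vertex repairs the unsafe part.

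To carry this out, we need ways to certify safety. The first shows that a vertex can be chosen whose removal costs at least half the weight of an edge.

\begin{lemma}\label{lem:half}
Let $S,S_1,S_2$ be nonempty subsets of $M$.
\begin{enumerate}
\item[(a)] $f(S)\le w(S)-\frac12\min_{e\in S}w(e)$.
\item[(b)] If $S_1\cap S_2=\{e\}$, then $f(S_j)\le w(S_j)-\frac12w(e)$ for some $j\in\{1,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Theorem~\ref{thm:dual} to $S$ in $G[V(S)]$. Some edge $ab\in S$ is contained in no member of $\cL$. This is clear if $\cL=\emptyset$, and otherwise we take the edge leaving a maximal member. Then $y_a+y_b=w(ab)$, so we may assume $y_a\ge w(ab)/2$. By \eqref{eq:dual}, a matching in $G[V(S)-a]$ has weight at most
\[
\sum_{v\in V(S)-a}y_v+\sum_{B\in\cL}z_B\,\frac{|B|-1}{2}=w(S)-y_a.
\]

(b) Let $e=ab$. The sets $V(S_1)-a$ and $V(S_2)-b$ partition $V(S_1\cup S_2)$. By superadditivity and \eqref{eq:add},
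\[
f(S_1)+f(S_2)\le w(S_1\cup S_2)=w(S_1)+w(S_2)-w(e).\qedhere
\]
\end{proof}

The next lemma finds many sets in which removing a vertex costs the full weight of its edge.

\begin{lemma}\label{lem:center}
Given a nonempty $S\subseteq M$, we can find in polynomial time a partition $S=I\cup\{c\}\cup R$ with $w(I)\le w(R)$, and an edge $e\in I+c$, such that
\[
f(R'+e)\le w(R')\qquad\text{for every }R'\subseteq R.
\]
\end{lemma}

\begin{proof}
Let $W=V(S)$, and take $y,z,\cL$ from Theorem~\ref{thm:dual} for $S$ in $G[W]$. Give each vertex a \emph{mass} equal to half the weight of its edge in $S$, so that the total mass is $w(S)$. Fix a vertex $r\in W$.

We first modify $\cL$. Replace a member $B$ by $W\setminus B$, with the same coefficient, if its mass exceeds $w(S)/2$, or if its mass equals $w(S)/2$ and $r\in B$. With each replacement, add $z_B/2$ to $y_v$ for $v\in B$, and subtract $z_B/2$ from $y_v$ for $v\notin B$. This leaves the right-hand side of \eqref{eq:dual} unchanged, whether zero, one or two of $a,b$ lie in $B$. Some $y_v$ may become negative, which the argument below allows. If two members become equal, we merge them and add their coefficients.

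Every member is still odd and is left by exactly one edge of $S$. The family is also still laminar. To see this, note that for any two original members $B,B'$, one of the four sets
\[
B\cap B',\qquad B\setminus B',\qquad B'\setminus B,\qquad W\setminus(B\cup B')
\]
is empty, and that this property survives complementation. In the new family the fourth set cannot be empty. Otherwise both members would have mass exactly $w(S)/2$, and neither would contain $r$.

From now on, $y,z,\cL$ denote the modified objects. Let $x\in W$ minimize $y_x$, and let $e$ be its edge in $S$. Let $B_0$ be the maximal member of $\cL$ containing $x$, or $\{x\}$ if there is none. Let $I$ consist of the edges of $S$ inside $B_0$, let $c$ be the edge of $S$ leaving $B_0$, and let $R$ consist of the other edges of $S$. Then $e\in I+c$. The mass of $B_0$ is $w(I)+w(c)/2\le w(S)/2$, and hence $w(I)\le w(R)$.

We claim that
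\begin{equation}\label{eq:nogain}
u(V(R)+x)=w(R).
\end{equation}
Let $K$ be a heaviest matching in $G[V(R)+x]$, chosen with $|K\triangle R|$ as small as possible. Since $R$ is a maximum matching of $G[V(R)]$, a component of $K\triangle R$ that avoids $x$ could be switched back without lowering $w(K)$. So either $K=R$, and we are done, or $K\triangle R$ is a single alternating path from $x$ to some $b\in V(R)$. As $R$ covers $b$, this path ends with an edge of $R$. Thus $K$ covers exactly $V(R)+x-b$.

Write $K[B]$ and $R[B]$ for the edges of $K$ and $R$ inside $B$. Each $B\in\cL$ is contained in $B_0$ or disjoint from it. In the first case, $B$ contains no vertex of $V(R)$, so $K[B]=\emptyset$. In the second case, $|R[B]|=(|B|-1)/2$, which is the most that any matching can have. In both cases $|K[B]|\le|R[B]|$. Summing \eqref{eq:dual} over $K$, and using equality on $R$, we obtain
\[
w(K)\le y_x-y_b+\sum_{v\in V(R)}y_v+\sum_{B\in\cL}z_B|R[B]|
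=y_x-y_b+w(R)\le w(R).
\]
This proves \eqref{eq:nogain}.

Finally, let $R'\subseteq R$. Deleting the endpoint of $e$ other than $x$ and using superadditivity gives
\[
f(R'+e)\le u(V(R')+x)\le u(V(R)+x)-w(R\setminus R')=w(R').\qedhere
\]
\end{proof}

When $|S|=2$, the condition $w(I)\le w(R)$ forces $I=\emptyset$ and $|R|=1$, because the edges of $M$ have positive weights. Hence
\begin{equation}\label{eq:pair}
f(S)\le\max_{g\in S}w(g)\qquad\text{whenever }|S|=2.
\end{equation}

We can now prove the rebalancing step.

\begin{lemma}\label{lem:exchange}
Let $P,F\subseteq M$ be disjoint, with $w(P)=T$ and $f(F)>T$. Write $w(F)=T+s$, and let $\mu$ be the largest weight of an edge in $F$. If $s>\min\{\mu,T/2\}$, then we can find in polynomial time a $T$-safe set $A\subseteq P\cup F$ with
\[
T<w(A)<T+s.
\]
\end{lemma}

\begin{proof}
Let $U=P\cup F$, so that $w(U)=2T+s$. Let $e^*$ be a heaviest edge of $U$, and put $h=w(e^*)$. Call $A\subseteq U$ a \emph{cover} if $w(A)>T$, and call $w(A)-T$ its \emph{surplus}. We seek a $T$-safe cover with surplus less than $s$.

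\medskip\noindent\emph{Case 1: $F$ contains a cover with at most two edges.}
Let $A$ be an inclusion-minimal such cover. If $|A|=1$, then $f(A)=0$. If $|A|=2$, then $f(A)\le T$ by \eqref{eq:pair}. So $A$ is $T$-safe. Since $F$ is not, $A$ is a proper subset of $F$, and $w(A)<T+s$.

In the remaining cases we assume that Case 1 does not apply. Then $h\le T$, and any two edges that lie both in $P$ or both in $F$ have total weight at most $T$.

\medskip\noindent\emph{Case 2: $h>2\mu$.}
Here $e^*\in P$. Also $\mu<T/2$, so $s>\mu$. Choose $g\in F$ and put $A_1=P+g$. Since $w(F-g)>T$, we can add edges of $F-g$ to $\{e^*\}$, one at a time, until we first obtain a cover $A_2$. Both covers have surplus at most $\mu<\min\{s,h/2\}$, and $A_1\cap A_2=\{e^*\}$. By Lemma~\ref{lem:half}(b), one of them is $T$-safe.

\medskip\noindent\emph{Case 3: $h\le2\mu$.}
Now
\begin{equation}\label{eq:slack}
h/2\le\min\{\mu,T/2\}<s.
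\end{equation}
Let $D=\{g\in U: w(g)>h/2\}$.

\begin{claim}\label{cl:fill}
Suppose that $D_1,D_2\subseteq D$ are disjoint, that together they omit at most one edge of $D$, and that $w(D_j\cup\{e^*\})\le T+h/2$ for $j=1,2$. Then we can find a $T$-safe cover with surplus at most $h/2$.
\end{claim}
\begin{proof}
Start with $A_j=D_j\cup\{e^*\}$. While some $A_j$ is not a cover, add to it an unused edge of $U\setminus D$. Both weights remain at most $T+h/2$, and $A_1\cap A_2=\{e^*\}$ throughout. If the edges ran out before both sets were covers, we would have
\[
2T+h/2\ge w(A_1)+w(A_2)=w(A_1\cup A_2)+h\ge w(U)=2T+s,
\]
contrary to \eqref{eq:slack}. So both sets become covers, and one is $T$-safe by Lemma~\ref{lem:half}(b).
\end{proof}

If $|D|\le2$, the claim applies with $D_1=\{e^*\}$ and $D_2=\emptyset$. So assume $|D|\ge3$, and apply Lemma~\ref{lem:center} to $D$ to obtain $I,c,R,e$. If $R+e$ is not a cover, then
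\[
w(I)\le w(R)\le T-w(e)<T-h/2,
\]
and the claim applies with $D_1=I$ and $D_2=R$.

Otherwise, choose an inclusion-minimal $R'\subseteq R$ such that $R'+e$ is a cover. It is nonempty because $h\le T$. There are three possibilities.

\begin{itemize}
\item \emph{$R'$ is a cover.} Let $g$ be its lightest edge. By minimality, $w(R')-w(g)+w(e)\le T$. Since $w(e)>h/2\ge w(g)/2$,
\[
w(R')-T\le w(g)-w(e)<w(g)/2.
\]
So $A=R'$ is $T$-safe by Lemma~\ref{lem:half}(a), and its surplus is less than $h/2<s$.

\item \emph{$R'$ is not a cover, and $|R'|\ge2$.} Then $A=R'+e$ is $T$-safe by Lemma~\ref{lem:center}. It is an inclusion-minimal cover, so its surplus is at most the weight of its lightest edge $g$. Every cover meets $F$, so $w(g)\le\mu$. The set $A-g$ has at least two edges and weight at most $T$, so $w(g)\le T/2$. Hence the surplus is less than $s$.

\item \emph{$R'$ is not a cover, and $|R'|=1$.} Again $A=R'+e$ is $T$-safe by Lemma~\ref{lem:center}. Let $h\ge h_2\ge h_3>h/2$ be the weights of the three heaviest edges of $U$. Two of these edges lie both in $P$ or both in $F$, so $h_2+h_3\le T$. Therefore
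\[
w(A)\le h+h_2\le T+h-h_3<T+h/2<T+s.
\]
\end{itemize}
This exhausts the cases. All steps take polynomial time, since $f$ can be evaluated by maximum matching computations.
\end{proof}

\begin{algorithm}[htb]
\caption{EF1 Allocation with at Most One Split Edge}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE A homogeneous instance and a maximum matching $M$.
\STATE Set $(S_1,\dots,S_n)\leftarrow(M,\emptyset,\dots,\emptyset)$. Throughout, $T$ denotes $\min_i w(S_i)$.
\WHILE{some part $F$ has $f(F)>T$ and $w(F)-T>\min\{\max_{g\in F}w(g),\,T/2\}$}
\STATE Choose a part $P$ of weight $T$, and find $A\subseteq P\cup F$ by Lemma~\ref{lem:exchange}.
\STATE Replace $P$ and $F$ by $A$ and $(P\cup F)\setminus A$.
\ENDWHILE
\STATE Set $X_i\leftarrow V(S_i)$ for all $i$.
\STATE If some $S_i$ is not $T$-safe, remove from $X_i$ one endpoint of a heaviest edge of $S_i$.
\STATE Complete the allocation and return it.
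\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that at most one part is not $T$-safe at any time. This holds initially. In an iteration, $w(P\cup F)=2T+s$ and $T<w(A)<T+s$, so both new parts weigh more than $T$. Hence $T$ does not decrease. The untouched parts and $A$ are therefore safe for the new value of $T$, as required.

Each iteration either raises $T$, or keeps it and reduces the number of parts of weight $T$. So the loop terminates. For integer weights, $T$ is an integer between $0$ and $\sw^*/n$, and there are at most $\sw^*+n$ iterations.

If every part is $T$-safe at the end, the allocation is EF1 by Observation~\ref{ob:safe}, splits no edge of $M$, and has welfare $\sw^*$. Otherwise, let $F$ be the unsafe part, let $ab$ be the chosen heaviest edge, and let $a$ be the removed endpoint. Since the loop has stopped,
\[
w(F)-w(ab)\le T\qquad\text{and}\qquad w(F)-T\le T/2.
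\]
The reduced bundle satisfies
\[
u(V(F)-a)\ge f(F)>T\qquad\text{and}\qquad u(V(F)-a-b)=w(F)-w(ab)\le T.
\]
So every bundle has utility at least $T$, and every nonempty bundle has a vertex whose removal leaves utility at most $T$. The partial allocation is thus EF1. Its completion $\bX$ splits no edge of $M$ except possibly $ab$.

The welfare lost is at most $w(F)-T\le T/2$, while $\sw(\bX)\ge nT$. Consequently,
\[
\sw^*\le\sw(\bX)+\frac T2\le\Bigl(1+\frac1{2n}\Bigr)\sw(\bX).\qedhere
\]
\end{proof}

\subsection{A Polynomial-Time Algorithm}

An iteration of Algorithm~\ref{alg:one} may raise $T$ only slightly. Allowing a larger pool of spare edges lets us force faster progress, at the cost of a constant factor in the loss.

\begin{theorem}\label{thm:poly}
For $n$ homogeneous agents, Algorithm~\ref{alg:poly} computes in polynomial time an EF1 allocation with social welfare at least $\frac{n}{n+10}\cdot\sw^*$.
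\end{theorem}

Let $m=|M|$. A \emph{milestone} is a number $j\cdot w(g)$ with $g\in M$ and $j\in\{1,\dots,m\}$. There are at most $m^2$ milestones.

\begin{lemma}\label{lem:progress}
Let $T\ge0$, let $U\subseteq M$ satisfy $w(U)>11T$, and let $h$ be the largest edge weight in $U$. We can find in polynomial time a $T$-safe set $A\subseteq U$ with $w(A)>T$ such that
\begin{enumerate}
\item[(i)] the interval $(T,w(A)]$ contains a milestone, or
\item[(ii)] $h\le T$ and $w(A)\ge T+h/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e^*\in U$ have weight $h$. If $h>T$, then $A=\{e^*\}$ satisfies (i). So assume $h\le T$. Let $U_0,U_1,U_2$ consist of the edges of $U$ with weights in $(0,0.4h]$, $(0.4h,0.7h]$ and $(0.7h,h]$, respectively.

Suppose first that $w(U_0)>2T-h$. Add edges of $U_0$ to $\{e^*\}$ until the weight first exceeds $T+0.1h$. The resulting set weighs at most $T+h/2$, so it uses weight at most $T-h/2$ from $U_0$. We can therefore repeat the construction with the unused edges of $U_0$. The two sets intersect in $\{e^*\}$. By Lemma~\ref{lem:half}(b), one of them is $T$-safe, and it satisfies (ii).

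Otherwise, $w(U_1)+w(U_2)>9T+h\ge2(4T+h)$. So $w(U_t)>4T+h$ for some $t\in\{1,2\}$. Lemma~\ref{lem:center}, applied to $U_t$, gives $e$ and $R$ with
\[
w(R)\ge\frac{w(U_t)-h}{2}>2T.
\]
List $R$ as $g_1,g_2,\dots$ in non-increasing order of weight. Let $k$ be the smallest index with $w(g_1)+\dots+w(g_k)>T$. Any $k-1$ edges of $R$ weigh at most $T$, so $|R|\ge2k-1$. For $1\le j\le k$, put $R_j=\{g_j,\dots,g_{j+k-1}\}$. At least one of the following cases applies.
\begin{itemize}
\item \emph{$w(R_1)>T+w(g_k)/2$.} The set $A=R_1-g_k+e$ is $T$-safe by Lemma~\ref{lem:center}. Since $e,g_k\in U_t$, we have $w(A)>T+w(e)-w(g_k)/2\ge T+h/20$. This gives (ii).

\item \emph{$w(R_1)\le T+w(g_k)/2$ and $k\cdot w(g_k)>T$.} The set $A=R_1$ is $T$-safe by Lemma~\ref{lem:half}(a). The milestone $k\cdot w(g_k)$ gives (i).

\item \emph{$k\cdot w(g_k)\le T$.} Then $w(R_k)\le T<w(R_1)$. The weights of consecutive sets $R_j$ differ by at most $0.3h$, so some $j$ has $T-0.3h<w(R_j)\le T$. The set $A=R_j+e$ is $T$-safe by Lemma~\ref{lem:center}, and $w(A)>T+0.1h$. This gives (ii).\qedhere
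\end{itemize}
\end{proof}

\begin{algorithm}[htb]
\caption{EF1 Allocation with Welfare $(1-O(1/n))\cdot\sw^*$}\label{alg:poly}
\begin{algorithmic}[1]
\REQUIRE A homogeneous instance.
\STATE Compute a maximum matching $M$, and set $S_i\leftarrow\emptyset$ for all $i$.
\STATE Throughout, $Q$ denotes $M\setminus\bigcup_i S_i$ and $T$ denotes $\min_i w(S_i)$.
\WHILE{$w(Q)>10T$}
\STATE Choose $i$ with $w(S_i)=T$, and find $A\subseteq Q\cup S_i$ by Lemma~\ref{lem:progress}.
\STATE Set $S_i\leftarrow A$.
\ENDWHILE
\STATE Complete the allocation $(V(S_1),\dots,V(S_n))$ and return it.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The value $T$ never decreases, so all sets $S_i$ remain $T$-safe and the output is EF1. At termination,
\[
\sw^*=\sum_i w(S_i)+w(Q)\le\sum_i w(S_i)+10T\le\Bigl(1+\frac{10}n\Bigr)\sum_i w(S_i).
\]

To bound the running time, fix an agent. Each update raises the weight of her set, so at most $m^2$ of her updates satisfy (i). In any other update we have $h\le T<w(U)\le mh$, where $U=Q\cup S_i$. Her weight then grows by a factor of at least $1+1/(20m)$, and some milestone $jh$ lies in $(T,2T]$. A run of $20m$ such updates would at least double her weight and pass this milestone. So among any $20m$ consecutive updates of this agent, one satisfies (i). The total number of iterations is $O(nm^3)$.
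\end{proof}

\subsection{Bipartite Graphs}

The odd cycles in the instance of Theorem~\ref{thm:lower} are essential.

\begin{theorem}\label{thm:bip}
For homogeneous agents on a bipartite graph, an EF1 allocation with social welfare $\sw^*$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:dual} to $M$, with $\cL=\emptyset$. Starting from empty parts, process the edges $ab\in M$ in non-increasing order of $\min\{y_a,y_b\}$. Add each edge to a part of least weight.

Suppose that $ab$ is added to $S$, where $y_a\le y_b$. Then $y_a\le y_v$ for every $v\in V(S)$. A matching on the odd set $V(S)+a$ misses some vertex $v$. Since $y\ge0$, its weight is at most $w(S)+y_a-y_v\le w(S)$. Hence $f(S+ab)\le w(S)$, and $w(S)$ is the least weight of a part at that time.

The least weight never decreases, so the final partition of $M$ gives a partial EF1 allocation by Observation~\ref{ob:safe}. Completing it proves the theorem.
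\end{proof}

\section{EF1 Allocations for Heterogeneous Agents}

For heterogeneous agents, the price of EF1 is at least $n$, and it equals $3$ when $n=2$ \cite{CLLZ}. The following bound matches the first result up to a factor of two and the second exactly.

\begin{theorem}\label{thm:het}
Given any allocation $(O_1,\dots,O_n)$, we can compute in polynomial time an EF1 allocation $\bX$ with
\[
u_i(X_i)\ge\frac{u_i(O_i)}{2n-1}\qquad\text{for every }i\in N.
\]
In particular, we can compute in polynomial time an EF1 allocation with welfare at least $\sw^*/(2n-1)$.
\end{theorem}

As in Algorithm 3 of \cite{CLLZ}, we hand out one endpoint of an edge and reserve the other. That algorithm uses the maximum matching of a single agent. We use a matching that contains every agent's part of the benchmark.

\begin{proof}
Let $M_i$ be a maximum matching of $G[O_i]$ under $w_i$, and let $K=\bigcup_i M_i$. This is a matching. Give each agent $i$ with $M_i\neq\emptyset$ the endpoints of a $w_i$-heaviest edge of $M_i$. The partial allocation is EF1 because each bundle has at most two vertices.

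Now repeat the following step. Eliminate envy cycles as in \cite{Lipton}, and choose a bundle that nobody envies.
\begin{itemize}
\item If it contains exactly one endpoint of an edge of $K$, add the other endpoint.
\item Otherwise, if some edge of $K$ has both endpoints unallocated, add one of them.
\item Otherwise, stop.
\end{itemize}
The procedure maintains EF1 and lowers no utility. At all times, each bundle meets at most one edge of $K$ that it does not contain, and the missing endpoint is unallocated. Each step before the last allocates a vertex. When the procedure stops, every edge of $K$ meets exactly one bundle.

Fix an agent $i$, and let $\tau$ be her utility at that time. By the initial assignment, every edge of $M_i$ has $w_i$-weight at most $\tau$. Define the \emph{load} of a bundle as the total $w_i$-weight of the edges of $M_i$ that meet it.

A bundle that was never enlarged has load at most $\tau$. Any other bundle was unenvied just before its last vertex was added. At that moment it contained all but one of the edges of $K$ that it finally meets, so its load is at most $2\tau$. The bundle at which the procedure stops is unenvied and contains every edge of $K$ that it meets, so its load is at most $\tau$. Summing over the bundles gives
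\[
u_i(O_i)=w_i(M_i)\le(2n-1)\tau.
\]
Completing the allocation proves the first statement.

For the second, take $(O_1,\dots,O_n)$ to maximize welfare. Such an allocation is obtained from a maximum matching under the weights $\max_i w_i(e)$, by giving each of its edges to an agent who values it most.
\end{proof}

\section{Conclusion and Future Directions}

For homogeneous agents with matching-induced utilities, EF1 may force one edge of a maximum matching to be split, and it never forces two. The price of EF1 is $1+\Theta(1/n)$ for homogeneous agents and $\Theta(n)$ for heterogeneous agents.

Three questions remain open. First, we do not know whether the allocation of Theorem~\ref{thm:main} can be found in polynomial time; Algorithm~\ref{alg:poly} loses the same order of welfare but may split many edges. Second, the coefficient of $1/n$ in the homogeneous price is only known to lie between $1/20$ and $1/2$. Third, for $n\ge3$, the exact heterogeneous price lies somewhere between $n$ and $2n-1$.

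\end{document}
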